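# A Regularity Theorem for Nonsmooth Variational Problems with Subanalytic State Constraints

Claude

*Autonomous unpublished manuscript*

Lipschitz local minimizers of a variational problem are shown to be analytic outside a countable closed set of times, when the state is confined to an arbitrary closed subanalytic set. The velocity is unrestricted. The integrand is an analytic function of the velocity and of finitely many Lipschitz subanalytic functions of time and state, with positive definite Hessian in the velocity. No constraint qualification is imposed, and no multiplier is assumed to exist. The result applies in particular to shortest paths in any closed semialgebraic set. For autonomous problems with compact state set and at least quadratic growth, integral penalization of the constraint is also shown to converge at an algebraic rate.

## 1. INTRODUCTION

In [17] Vinter and Pappas obtain a maximum principle for control problems whose data, including the state constraint $g(t,x(t))\le 0$, are only Lipschitz continuous in $x$. When the control is the velocity, their problem takes the form

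$$\min\Big\{\int_0^1 l(t,x(t),\dot x(t))\,dt:\ (t,x(t))\in A\Big\},\qquad A=\{g\le 0\},\tag{1.1}$$

with endpoint conditions. They approach it through problems with the penalty term $k\int_0^1\max\{0,g\}\,dt$, whose values are assumed to converge to that of (1.1).

To find a solution from such a principle, one normally supposes that the solution is made up of arcs, each lying on one smooth piece of $A$ and obeying a differential equation there [9]. The principle does not justify this. At best it gives a costate of bounded variation. At worst, as when $g$ is the distance to $A$, every admissible arc satisfies it.

We prove that a decomposition into countably many such arcs exists for every Lipschitz local minimizer of (1.1). The set $A$ and the nonsmooth ingredients of $l$ must be subanalytic, and $l$ must be analytic in the velocity with positive definite Hessian. The set $A$ may have cusps, re-entrant corners and parts of different dimensions.

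The mechanism is visible in a model. Minimize $\int(\frac12|\dot y|^2+\Phi(y))\,dt$ over arcs in a fixed set containing $0$, where $\Phi(0)=0$. If a minimizer leaves $0$ with zero speed, conservation of energy gives $\Phi(y)=\frac12|\dot y|^2$. The cost of an excursion which returns to $0$ is then

$$\int|\dot y|^2\,dt>0,\tag{1.2}$$

so it would have been cheaper to stay at $0$. The argument uses nothing about the shape of the set or the sign of $\Phi$.

In the real problem $y$ is the deviation from an extremal on a smooth piece of $A$. The constraint on $y$ then moves with time, and energy is not conserved. We use the Lipschitz stratifications of Mostowski and Parusiński to build a substitute for time translation, accurate enough to save (1.2). The construction can fail only on finitely many manifolds in phase space, which the extremals cross transversally.

The closest earlier results concern shortest paths. Albrecht and Berg [1] proved that switching points do not accumulate for one smooth analytic obstacle in Euclidean space. For $C^\infty$ obstacles the contact set can be a Cantor set; see [2]. Yang [18] studied whether a shortest path in a semialgebraic set meets each cell of a suitable decomposition finitely often, and treated planar sets and certain pairs of obstacles in $\mathbb R^3$. For general subanalytic sets, Kurdyka and Orro [12] approximated the geodesic distance, and Bernig and Lytchak [3] showed that geodesics have initial directions. For recent work on contact sets in a special linear control system, see [10]. Our use of derived sets to measure switching follows Boarotto and Sigalotti [5].

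Our theorem answers the question in [18] in all dimensions, with "countably" in place of "finitely". We do not prove finiteness. Section 3 explains why, in the present generality, finiteness would imply the non-oscillation conjecture for polynomial gradient flows. In Section 6 we return to the convergence hypothesis of [17] and give it a rate in the autonomous case.

## 2. NOTATION, ETC.

*Subanalytic* means globally subanalytic. The class contains all semialgebraic sets and all bounded sets which are subanalytic in the usual sense, and it is closed under first-order definitions [4, 8]. A *manifold* is an embedded analytic submanifold of constant dimension, possibly empty or disconnected.

If $E$ is subanalytic and $\dim E\le j$, the points near which $E$ is a $j$-dimensional manifold form a subanalytic set $\operatorname{reg}_jE$. Its complement in $E$ has dimension less than $j$. A property holds *generically* on a subanalytic manifold $M$ if it holds outside a closed subanalytic set of dimension less than $\dim M$.

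We quote two stratification theorems. A stratification is *compatible* with a set if that set is a union of strata. A vector field is *stratified* if its value at each point is tangent to the stratum through that point.

**(S1)** (Parusiński [15]; see also [14].) Let $E$ be compact and subanalytic, and let finitely many subanalytic subsets be given. There is a compatible stratification, with closed subanalytic skeleta $\emptyset=E^{-1}\subset E^0\subset E^1\subset\cdots$, and a constant $C$, with the following property. If $E^{i-1}\subset W\subset E^i$, every stratified field on $W$ with supremum and Lipschitz constant at most $L$ extends to a stratified field on $E^i$ with Lipschitz constant at most $CL$.

**(S2)** (Verdier [16]; see also [13].) A subanalytic set has a finite subanalytic stratification, compatible with finitely many given subanalytic subsets, with the following property. Let $S,S'$ be strata and $P_0\in S\cap\overline{S'}$. There is $C$ such that, for $P\in S$ and $P'\in S'$ near $P_0$, every unit vector of $T_PS$ is within $C|P-P'|$ of $T_{P'}S'$.

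A locally Lipschitz field $V$ is *tangent* to a locally closed set $B$ if $\pm V(P)$ belong to the contingent cone of $B$ at each $P\in B$ where $V$ is defined. By Nagumo's theorem, this is equivalent to local invariance of $B$ under the flow, in both directions of time. By composing flows we see that a linear combination of tangent fields, with locally Lipschitz coefficients, is tangent.

The successive derived sets of a closed set $J\subset\mathbb R$ are written $J^{(1)},J^{(2)},\dots$, and $J^{(0)}=J$. A set is *discrete* if each of its points is isolated in it. For $O$ open,

$$J\cap O\text{ is covered by }q\text{ discrete sets}\ \Longrightarrow\ J^{(q)}\cap O=\emptyset.\tag{2.1}$$

This follows by induction on $q$, since each point of $J\cap O$ has a punctured neighbourhood which misses one of the sets.

The letters $c$ and $C$ denote positive constants which may change from line to line.

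## 3. A REGULARITY THEOREM

An arc $x:[0,1]\to\mathbb R^n$ is *admissible* if it is absolutely continuous and its graph lies in $A\subset\mathbb R^{1+n}$. An admissible Lipschitz arc $z$ is a *local minimizer* if no admissible Lipschitz arc with the same endpoints, and sufficiently close to $z$ in $W^{1,1}$, gives the integral in (1.1) a smaller value.

The hypotheses are as follows.

**(H1)** $A$ is compact and subanalytic.

**(H2)** $l(t,x,v)=\Lambda(t,x,\varphi(t,x),v)$. Here $\varphi:\mathbb R^{1+n}\to\mathbb R^m$ is Lipschitz and subanalytic on each ball, and $\Lambda$ is analytic on $\Omega\times\mathbb R^n$ for some open set $\Omega$ containing the graph of $\varphi$.

**(H3)** $\Lambda_{vv}$ is everywhere positive definite.

We write $X=(t,x,r)$ for points of $\mathbb R^{1+n+m}$, and set

$$\Gamma=\{(t,x,\varphi(t,x)):(t,x)\in A\},\qquad Z(t)=(t,z(t),\varphi(t,z(t))).$$

**THEOREM 3.1.** *Assume* (H1)–(H3). *There is a partition of $\Gamma$ into subanalytic manifolds $S_0,\dots,S_{n+1}$, depending only on $A$ and $\varphi$, with the following property. For every Lipschitz local minimizer $z$ there is a countable closed set $J\subset[0,1]$ such that*

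(i) *on each component of $[0,1]\setminus J$, the arc $Z$ lies in one $S_j$, satisfies the Euler–Lagrange equation of the problem restricted to $S_j$, and is analytic;*

(ii) *$J^{(q)}=\emptyset$ for $q=(n+2)^2$.*

*Consequently, for every subanalytic $\Sigma\subset\mathbb R^{1+n}$, the set $\{t:(t,z(t))\in\Sigma\}$ is a countable union of points and intervals.*

Compactness in (H1) costs nothing, since a closed set may be intersected with a large ball. Hypothesis (H2) admits the penalty term $k\max\{0,g\}$ for any Lipschitz subanalytic $g$. It also admits systems $\dot x=f(t,x)+F(t,x)u$ with cost $\int|u|^2dt$ and $u\in\mathbb R^n$, where $f,F$ are Lipschitz and subanalytic and $F$ is invertible. Conditions which make minimizers Lipschitz are given in Section 6.

Suppose that $z$ also satisfies the maximum principle of [17] with nonzero cost multiplier. The costate $p$ is then a constant multiple of $l_v(t,z,\dot z)$ almost everywhere. Hence the singular part of $dp$ is carried by $J$, and $dp$ consists of a density and atoms only.

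We make two comments on the limits of the theorem.

*The theorem fails if the acceleration is the control.* Let $\ddot y=u\in\mathbb R^2$ and $y(0)=y(1)=0$. Put $G(a,b)=(a^3b^2,a^2b^3)$, and impose the compact semialgebraic state constraint

$$(y,\dot y)\in\{(G,\,G_a-G_b)(a,b):0\le a,b\le1\}.$$

The map $G$ is a diffeomorphism of the open quadrant. So on each component $(t_1,t_2)$ of $\{y\ne0\}$ we must have $y=G(t-t_1,t_2-t)$. Conversely, this formula gives an admissible arc with any prescribed closed zero set containing $0$ and $1$.

Over a component, both $\int|u|^2$ and $\int|y|^{6/5}$ are fixed multiples of $(t_2-t_1)^7$. For a suitable $c$, therefore, every admissible arc minimizes $\int(|u|^2-c|y|^{6/5})\,dt$. Some of these arcs are nonanalytic on a Cantor set of positive measure.

*Finiteness would contain a problem on gradient flows.* Let $W$ be a polynomial, and let $\eta$ solve $\eta'=-\nabla W(\eta)$ on $[0,\infty)$ with $|\eta|\le\rho$. Set

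$$A=\{0\le t\le1,\ |x|\le\rho t^2\},\qquad \Theta=|x|^2/t+t^3W(x/t^2),\qquad\varphi=\Theta_t+\tfrac12|\Theta_x|^2.$$

Then $\varphi$ is $t^2$ times a polynomial in $x/t^2$. It is thus Lipschitz on $A$ and has a semialgebraic Lipschitz extension. For $l=\frac12|v|^2+\varphi$, the cost equals $\Theta(1,x(1))+\frac12\int|\dot x-\Theta_x|^2dt$. So $z(t)=t^2\eta(-\log t)$ is a Lipschitz minimizer.

If "finite" could replace "countable" in the last sentence of the theorem, $\eta$ would either lie in a given algebraic hypersurface or meet it finitely often. This is the polynomial case of the non-oscillation conjecture discussed in [11], of which we know no proof.

## 4. PRELIMINARY LEMMAS

The first two lemmas supply the vector fields along which we shall vary the minimizer.

**LEMMA 4.1.** *Let $M\subset\mathbb R^d$ be a bounded subanalytic manifold, and let $B_1,\dots,B_q$ be compact subanalytic sets. There are subanalytic Lipschitz fields $V_1,\dots,V_d$ on $\mathbb R^d$, tangent to $\overline M$ and to each $B_i$, which span $TM$ generically on $M$.*

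*Proof.* Apply (S1) to the union $E$ of $\overline M$ and the $B_i$, compatibly with these sets and with $M$. Let $\Pi_P$ be the orthogonal projection onto the tangent space of the stratum through $P$. Put $\rho_i=\min\{1,\operatorname{dist}(\cdot,E^{i-1})\}$.

Take $P\in E^i\setminus E^{i-1}$ and a unit vector $u$ tangent to its stratum. Extend by (S1) the field which is $0$ on $E^{i-1}$ and $\rho_i(P)u$ at $P$. Evaluating the extension at $P'$ and varying $u$, we find

$$|\Pi_P-\Pi_{P'}|\le C|P-P'|/\rho_i(P),\qquad P,P'\in E^i\setminus E^{i-1}.$$

It follows that $\Pi h$ is Lipschitz on $E^i$ whenever $h$ is Lipschitz on $E^i$ and vanishes on $E^{i-1}$.

Let $j=\dim M$, and let $e_1,\dots,e_d$ be the standard basis. The fields $\rho_j\Pi e_s$ on $E^j$ are stratified, subanalytic and Lipschitz. They span $TM$ on $M\setminus E^{j-1}$.

We extend them one skeleton at a time. Suppose $V$ is stratified, subanalytic and Lipschitz on $E^{i-1}$. Let $\hat V$ be an extension given by (S1). Let $\tilde V$ be the Lipschitz extension given, componentwise, by McShane's infimum formula; this is subanalytic. Then

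$$\Pi\tilde V=\hat V+\Pi(\tilde V-\hat V)$$

extends $V$ to $E^i$. The left side is stratified and subanalytic, and the right side is Lipschitz.

Finally, extend from $E$ to $\mathbb R^d$ by McShane's formula. A stratified field is tangent to every closed union of strata. ∎

**LEMMA 4.2.** *Let $M$ be a subanalytic manifold. Let $F$ be subanalytic and locally Lipschitz on an open neighbourhood of $M\times\{0\}$ in $M\times\mathbb R^n$, with $F(\zeta,0)=0$. For generic $\zeta_0\in M$ there is $C$ such that*

$$|F(\zeta,y)-F(\zeta',y)|\le C|y|\,|\zeta-\zeta'|$$

*for $\zeta,\zeta'$ near $\zeta_0$ and $y$ near $0$.*

*Proof.* Apply (S2) to the graph of $F$, compatibly with $M\times\{0\}\times\{0\}$. Take $\zeta_0$ in a stratum which is open in $M$.

For almost every $(\zeta,y)$ near $(\zeta_0,0)$, the point $(\zeta,y,F(\zeta,y))$ lies on a stratum whose tangent space is the graph of $DF(\zeta,y)$. This point is within $C|y|$ of $(\zeta,0,0)$. So for each unit vector $u\in T_\zeta M$, the vector $(u,0,0)$ is within $C|y|$ of the graph of $DF$. Since $DF$ is locally bounded, $|D_\zeta F|\le C|y|$ almost everywhere. Integrate in a chart of $M$, and use continuity. ∎

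The next lemma takes the place of a multiplier rule. It is the classical identity of Noether, for fields which are only Lipschitz. We write $w=(y,r)\in\mathbb R^{n+m}$, and denote the first $n$ components of $\xi\in\mathbb R^{n+m}$ by $\xi^x$.

**LEMMA 4.3.** *Let $R(t,w,a)$ be of class $C^2$, and let $B$ be locally closed. Suppose that the Lipschitz arc $w(\cdot)$ is a local minimizer of $\int R(t,w,\dot y)\,dt$ among Lipschitz arcs with graph in $B$ and the same endpoints. Let $(\tau,\xi(t,w))$ be a Lipschitz field tangent to $B$ near the graph of $w$, with $\tau$ constant. Then*

$$\mu=\tau(R-\dot y\cdot R_a)+R_a\cdot\xi^x$$

*agrees almost everywhere with a Lipschitz function of $t$, and*

$$\dot\mu=\tau R_t+R_w\cdot\xi+R_a\cdot\frac{d}{dt}\xi^x(t,w(t)).\tag{4.1}$$

*Proof.* Let $\chi$ be smooth, with compact support in the interior of the time interval. Move the point $(t,w(t))$ along the flow for time $s\chi(t)$. The result is a point $(t+s\tau\chi(t),\,w(t)+sh_s(t))$ of $B$.

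The integral equation of the flow shows that the $h_s$ are uniformly Lipschitz and converge uniformly to $\chi\xi$ as $s\to0$. Their derivatives therefore converge weakly\* in $L^\infty$.

For small $s$ the new curve is the graph of a Lipschitz arc, which tends to $w$ in $W^{1,1}$. Its cost is

$$\int R\Big(t+s\tau\chi,\ w+sh_s,\ \frac{\dot y+s\dot h_s^x}{1+s\tau\dot\chi}\Big)(1+s\tau\dot\chi)\,dt.$$

This exceeds the cost of $w$ by

$$s\int\big[\tau\chi R_t+R_w\cdot h_s+R_a\cdot\dot h^x_s+\tau\dot\chi(R-\dot y\cdot R_a)\big]dt+O(s^2).$$

Divide by $s$ and let $s\to0$ from both sides. We obtain (4.1) in the sense of distributions. Its right side is bounded, so $\mu$ has a Lipschitz representative. ∎

## 5. PROOF OF THEOREM 3.1

*The Partition and Its Extremals*

Put $\Gamma^{n+1}=\Gamma$. Given a compact subanalytic set $\Gamma^j$ of dimension at most $j$, apply Lemma 4.1 with $M=\operatorname{reg}_j\Gamma^j$ and $B_1=\Gamma$. Let $S_j$ be $M$ with the exceptional set removed, and put $\Gamma^{j-1}=\Gamma^j\setminus S_j$. This defines the partition. The set $S_0$ is finite.

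Fix $j\ge1$ and write $S=S_j$. Near a point at which $dt$ does not vanish on $TS$, the manifold $S$ has analytic coordinates $(t,\sigma)$ with $\sigma\in\mathbb R^{j-1}$. Put

$$H_X=\{w\in\mathbb R^{n+m}:(0,w)\in T_XS\}.$$

Since $\varphi$ is Lipschitz, $|w|\le C|w^x|$ on $H_X$.

Choose $j$ of the fields from Lemma 4.1 which form a basis of $TS$ at the point. Use one of them to eliminate the time components of the others. We obtain local Lipschitz fields

$$(0,\xi_1),\dots,(0,\xi_{j-1})\quad\text{tangent to }\Gamma,\tag{5.1}$$

such that the $\xi_i(X)$ form a basis of $H_X$ at nearby points $X\in S$.

In the coordinates $(t,\sigma)$, the restricted integrand is analytic and has positive definite Hessian in $\dot\sigma$. By the classical regularity theorem, its Lipschitz local minimizers are analytic solutions of the Euler–Lagrange equation.

Fix $\rho$ larger than the Lipschitz constant of $Z$, and introduce the phase space

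$$N=\{\zeta=(X,U):X\in S,\ U\in T_XS,\ dt(U)=1,\ |U|<\rho\}.$$

It is a bounded subanalytic manifold of dimension $2j-1$. The Euler–Lagrange equation on $S$ says that

$$\lambda:=\Big(\Lambda_x-\frac d{dt}\Lambda_v,\ \Lambda_r\Big)\quad\text{annihilates }H_X.\tag{5.2}$$

This linear condition determines the acceleration uniquely. So it defines a vector field $Y$ on $N$, with $dt(Y)=1$, and a map $\lambda:N\to\mathbb R^{n+m}$. Both are analytic and subanalytic.

Given $\zeta_0\in N$ with time coordinate $t_0$, let $\bar\zeta(t)$ be the integral curve of $Y$ through it. Write $\bar Z(t)=(t,\bar z(t),\bar r(t))$ for its projection to $S$. For $t$ near $t_0$ define

$$B=\{(t,w):\bar Z(t)+(0,w)\in\Gamma\},\qquad\Phi(t,w)=\lambda(\bar\zeta(t))\cdot w.$$

We call $\zeta_0$ *ordinary* if there is a Lipschitz map $\Xi(t,w)$, defined near $(t_0,0)$, such that

(a) $(1,\Xi)$ is tangent to $B$, and $\Xi(t,0)=0$;

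(b) $|\Phi_t+\Phi_w\cdot\Xi|\le C|\Phi|$;

(c) the map $F(t,y)=\Xi\big(t,\,y,\,\varphi(t,\bar z(t)+y)-\bar r(t)\big)$ satisfies $|F(t,y)-F(t',y)|\le C|y||t-t'|$.

The field $(1,\Xi)$ is our substitute for time translation.

*Location of the Points Which Are Not Ordinary*

Let $M\subset N$ be a subanalytic manifold to which $Y$ is everywhere tangent. We claim that generic points of $M$ are ordinary.

After discarding a set of lower dimension, we may assume that near each point of $M$ the restriction $\lambda|_M$ is either identically zero or nowhere zero. Apply Lemma 4.1 to $M\times\{0\}$ and to the closures of

$$\mathcal M=M\times\{|w|\le1\},\qquad\mathcal B=\{(\zeta,w)\in\mathcal M:X+(0,w)\in\Gamma\},\qquad\mathcal H=\{(\zeta,w)\in\mathcal M:\lambda(\zeta)\cdot w=0\}.$$

These three sets are already closed near each point of $M\times\{0\}$. Write the resulting fields as $(\alpha_i,\beta_i)$. Then $\alpha_i\in T_\zeta M$ on $\mathcal M$, and $\beta_i(\zeta,0)=0$.

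Near $(\zeta_0,0)$, for generic $\zeta_0$, the $\alpha_i$ span $T_\zeta M$. Wherever they do so, let $(c_i)$ be the solution of least norm of $\sum c_i\alpha_i=Y(\zeta)$, and put $\Xi=\sum c_i\beta_i$. This is a single subanalytic, locally Lipschitz map which vanishes for $w=0$. The field $(Y,\Xi)$ is tangent to $\mathcal B$ and to $\mathcal H$.

Now set $\zeta=\bar\zeta(t)$. Invariance of $\mathcal B$ gives (a). The derivative of $\lambda(\zeta)\cdot w$ along $(Y,\Xi)$ is locally Lipschitz and vanishes on $\mathcal H$. Where $\lambda\ne0$ it is therefore bounded by $C|\lambda\cdot w|$, and where $\lambda\equiv0$ it is zero. This gives (b). Property (c) holds generically by Lemma 4.2, applied to

$$(\zeta,y)\mapsto\Xi\big(\zeta,\,y,\,\varphi(t,x+y)-\varphi(t,x)\big).$$

The claim is proved. We deduce the following statement.

**(T)** *The points of $N$ which are not ordinary lie in the union of manifolds $M_0,\dots,M_{2j-2}$, to each of which $Y$ is nowhere tangent.*

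To see this, start from $E_{2j-1}=N$. Given a subanalytic set $E_i$ of dimension at most $i$, let $M_i$ be the open part of $\operatorname{reg}_iE_i$ on which $Y$ is not tangent. Apply the claim to the relative interior of the rest of $\operatorname{reg}_iE_i$. It shows that, outside a subanalytic set $E_{i-1}$ of dimension less than $i$, every point of $E_i$ is ordinary or belongs to $M_i$. The process ends with $M_0=E_0$, because $Y\ne0$. Also $M_{2j-1}$ is empty. This proves (T).

*Contact Times*

Let $T=\{t:Z(t)\in S\}$, and let $K$ be the set of points of $T$ which are not isolated in $T$. Fix $t_0\in K$.

Below, $t_1$ tends to $t_0$ within $T$, and $\ell=|t_1-t_0|$. Integrals are over the interval between $t_0$ and $t_1$. We write the argument for $t_1>t_0$; the other side is treated in the same way.

We show that there is a vector $U(t_0)\in T_{Z(t_0)}S$, with $x$-component $v(t_0)$, such that

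$$\frac{Z(t_1)-Z(t_0)}{t_1-t_0}\to U(t_0),\qquad\frac1\ell\int|\dot z-v(t_0)|^2dt\to0.\tag{5.3}$$

Any cluster point of the quotients is tangent to $S$ and has time component $1$. So the coordinates $(t,\sigma)$ and the fields (5.1) are available near $Z(t_0)$.

Let $v_1$ be the mean of $\dot z$ on $[t_0,t_1]$. Join $Z(t_0)$ to $Z(t_1)$ in $S$ by taking $\sigma$ affine. The resulting arc is admissible and has velocity $v_1+O(\ell)$. By (H3) and minimality,

$$\ell\Lambda(Z(t_0),v_1)+c\int|\dot z-v_1|^2dt-C\ell^2\le\int\Lambda(Z,\dot z)\,dt\le\ell\Lambda(Z(t_0),v_1)+C\ell^2.$$

Hence $\int|\dot z-v_1|^2dt\le C\ell^2$.

By Lemma 4.3, each function $\Lambda_v(Z,\dot z)\cdot\xi_i^x(Z)$ has a continuous representative. Averaging over $[t_0,t_1]$ shows that its value at $t_0$ is $\Lambda_v(Z(t_0),v)\cdot\xi_i^x(Z(t_0))$, for every cluster point $v$ of $v_1$. Two cluster points of the quotients in (5.3) differ by an element of $\{0\}\times H_{Z(t_0)}$. Their $x$-components $v,v'$ therefore satisfy

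$$\big(\Lambda_v(Z(t_0),v)-\Lambda_v(Z(t_0),v')\big)\cdot(v-v')=0.$$

By (H3), $v=v'$, and so the two cluster points coincide. This proves (5.3).

We set $\zeta(t_0)=(Z(t_0),U(t_0))\in N$.

*Comparison with the Tangent Extremal*

Take $\zeta_0=\zeta(t_0)$, and define $\bar Z$, $B$ and $\Phi$ as above. Write $Z-\bar Z=(0,w)$ and $y=z-\bar z$. Put $\bar p=\Lambda_v(\bar Z,\dot{\bar z})$ and

$$R(t,w,a)=\Lambda(\bar Z+(0,w),\dot{\bar z}+a)-\Lambda(\bar Z,\dot{\bar z})-\bar p\cdot a-\dot{\bar p}\cdot y.$$

We have subtracted only a function of $t$ and a total derivative. So, near $t_0$, the arc $w(\cdot)$ is a local minimizer of $\int R(t,w,\dot y)\,dt$ in $B$.

We have $R=\Phi+Q$, where $Q$ and its first derivatives vanish at $(w,a)=0$ for every $t$. Put $G=\Lambda_{vv}(Z(t_0),v(t_0))$. For small $w$ and bounded $a$,

$$|Q|+|Q_t|\le C(|w|+|a|)^2,\qquad|Q_w|+|Q_a|\le C(|w|+|a|),\tag{5.4}$$

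$$a\cdot Q_a\ge c|a|^2-C|w||a|,\qquad Q_a=Ga+O\big(|w|+|a|^2+|t-t_0||a|\big).\tag{5.5}$$

Let $D=(\int|\dot y|^2dt)^{1/2}$. By (5.3) and the Lipschitz continuity of $\varphi$,

$$D=o(\ell^{1/2}),\qquad\sup_{[t_0,t_1]}|w|+\int|\dot y|\,dt\le C\ell^{1/2}D.\tag{5.6}$$

Apply Lemma 4.3 to $R$ and the fields (5.1). The functions $\mu_i=Q_a\cdot\xi_i^x(Z)$ are Lipschitz, and averaging gives $\mu_i(t_0)=0$. By (5.2), $\lambda\cdot\xi_i(\bar Z)=0$, so $\lambda\cdot\xi_i(Z)=O(|w|)$. Thus (4.1) gives $|\dot\mu_i|\le C(|w|+|\dot y|)$, and

$$|\mu_i|\le C\ell^{1/2}D\quad\text{on }[t_0,t_1].\tag{5.7}$$

We draw two consequences. The first is that

$$\zeta(t_1)=\zeta(t_0)+(t_1-t_0)Y(\zeta(t_0))+o(\ell)\qquad\text{for }t_1\in K.\tag{5.8}$$

Put $b=\ell^{1/2}D=o(\ell)$ and $a_1=v(t_1)-\dot{\bar z}(t_1)$. Averaging near $t_1$, with the help of (5.3) at $t_1$, gives

$$\mu_i(t_1)=Q_a(t_1,w(t_1),a_1)\cdot\xi_i^x(Z(t_1)).$$

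Since $|w(t_1)|\le Cb$, the vector $U(t_1)-\dot{\bar Z}(t_1)$ is within $Cb$ of $\{0\}\times H_{Z(t_1)}$. Hence $a_1=\sum c_i\xi_i^x(Z(t_1))+O(b)$, with $|c_i|\le C(|a_1|+b)$. Now (5.4), (5.5) and (5.7) yield

$$c|a_1|^2\le Cb(|a_1|+b).$$

So $|a_1|\le Cb$. It follows that $|\zeta(t_1)-\bar\zeta(t_1)|\le Cb$, which proves (5.8).

The second consequence is that

$$\int R(t,w,\dot y)\,dt\le o(1)\,D^2\qquad\text{for }t_1\in T.\tag{5.9}$$

Integrate $\mu_i$ over $[t_0,t_1]$, and use the expansion of $Q_a$ in (5.5). With (5.6) and (5.7) we get

$$|\xi_i^x(Z(t_0))\cdot Gy(t_1)|\le C(\ell^{3/2}D+D^2)=o(1)\,\ell^{1/2}D.$$

Both $Z(t_1)$ and $\bar Z(t_1)$ lie in $S$, so $w(t_1)$ is within $C\ell|y(t_1)|$ of $H_{Z(t_0)}$. Since $G$ is positive definite, we conclude that

$$|y(t_1)|\le o(1)\,\ell^{1/2}D.$$

Add to the $\sigma$-coordinates of $\bar Z$ a linear function of $t-t_0$, chosen so that the new arc ends at $Z(t_1)$. This arc lies in $S$. Its deviation $\tilde w$ from $\bar Z$ satisfies

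$$|\tilde w|\le C|y(t_1)|,\qquad|\dot{\tilde w}|\le C|y(t_1)|/\ell,\qquad|\Phi(t,\tilde w)|\le C|y(t_1)|^2,$$

the last by (5.2). Its $R$-cost is therefore at most $C|y(t_1)|^2/\ell$. Minimality gives (5.9).

*The Energy Estimate at an Ordinary Point*

Suppose now that $\zeta(t_0)$ is ordinary. Apply Lemma 4.3 to the field $(1,\Xi)$. The function

$$\mathcal E=R-\dot y\cdot Q_a+Q_a\cdot\Xi^x$$

is Lipschitz, and averaging gives $\mathcal E(t_0)=0$.

Along the arc, (a) gives $|\Xi|\le C|w|$. Property (c), with the Lipschitz continuity of $F$, gives

$$\Big|\frac d{dt}\Xi(t,w(t))\Big|=\Big|\frac d{dt}F(t,y(t))\Big|\le C(|y|+|\dot y|).$$

Also $|\mathcal E-\Phi|\le C(|w|^2+|\dot y|^2)$ by (5.4). From (4.1), (b) and (5.4) we obtain

$$|\dot{\mathcal E}|\le C\big(|\Phi|+|w|^2+|\dot y|^2\big)\le C\big(|\mathcal E|+|w|^2+|\dot y|^2\big).$$

Gronwall's inequality yields $|\mathcal E|\le CD^2$ on $[t_0,t_1]$. Using (5.5) and (5.6), we arrive at the counterpart of (1.2):

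$$\int R\,dt=\int\big(\mathcal E+\dot y\cdot Q_a-Q_a\cdot\Xi^x\big)dt\ge(c-C\ell)D^2.$$

Together with (5.9), this forces $D=0$ when $\ell$ is small. We have proved the following statement.

**(U)** *If $t_0\in K$ and $\zeta(t_0)$ is ordinary, then $Z=\bar Z$ between $t_0$ and $t_1$, for every $t_1\in T$ close enough to $t_0$.*

*Completion of the Proof*

Let $J$ be the set of times having no neighbourhood in $[0,1]$ on which $Z$ stays in a single $S_j$. Then $J$ is closed, and (i) holds by the classical regularity theorem recalled above.

Fix $j\ge1$, with $T$ and $K$ as before. Suppose that $t_0\in J\cap T$ is not isolated in $J\cap T$. Then $t_0\in K$. Moreover $\zeta(t_0)$ is not ordinary, for otherwise (U) would put points of $J$ inside an open interval on which $Z$ stays in $S$. By (T), $t_0$ belongs to one of the sets

$$K_i=\{t\in K:\zeta(t)\in M_i\},\qquad0\le i\le2j-2.$$

Each $K_i$ is discrete. Indeed, at a non-isolated point of $K_i$, (5.8) would make $Y$ tangent to $M_i$.

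Counting also the set of its isolated points, we see that $J\cap T$ is covered by $2j$ discrete sets. The times at which $Z\in S_0$ form a finite set. Altogether, $J$ is covered by

$$1+\sum_{j=1}^{n+1}2j\le(n+2)^2$$

discrete sets. So $J$ is countable, and (ii) follows from (2.1).

The last assertion holds because $z$ is subanalytic on every compact interval which misses $J$. ∎

## 6. DIRECTLY VERIFIABLE HYPOTHESES

For autonomous problems the Lipschitz continuity of minimizers need not be assumed, and the penalty method of [17] can be given a rate. We impose the following conditions.

**(V1)** The state constraint is $x(t)\in A_0=\{x\in\mathcal X:g(x)\le0\}$, where $\mathcal X\subset\mathbb R^n$ is compact and subanalytic, and $g$ is Lipschitz and subanalytic on $\mathcal X$.

**(V2)** $l$ is independent of $t$, satisfies (H2) and (H3), and obeys $l(x,v)\ge c|v|^2-C$ on $\mathcal X\times\mathbb R^n$.

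Fix two endpoints which can be joined in $A_0$ at finite cost, and call the resulting problem $(P)$. Let $(P_k)$ be the problem of minimizing $\int_0^1(l+kg^+)\,dt$ over arcs in $\mathcal X$ with those endpoints, where $g^+=\max\{0,g\}$.

**COROLLARY 6.1.** *Under* (V1) *and* (V2), *every solution of $(P)$ is Lipschitz and satisfies the conclusions of Theorem 3.1.*

*Proof.* We use the familiar reparametrization argument (cf. [6]), which respects the constraint. Let $\chi$ be bounded and measurable, with zero integral, and let it vanish outside a set on which $\dot z$ is bounded. Replacing $dt$ by $(1+s\chi)\,dt$ changes the cost to

$$\int l\big(z,\dot z/(1+s\chi)\big)(1+s\chi)\,dt.$$

Differentiation at $s=0$ shows that $h=\dot z\cdot l_v-l$ is almost everywhere constant.

By convexity and (V2), $h\ge|l_v|-C\ge c|\dot z|-C$. The constant value of $h$ can be computed at a time where $|\dot z|\le\|\dot z\|_{L^2}$. So $\dot z$ is bounded, with a bound depending only on $l$, $\mathcal X$ and an upper bound for the cost. Apply Theorem 3.1 with $A=[0,1]\times A_0$. ∎

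**COROLLARY 6.2.** *Let $A_0$ be a closed subset of an $n$-dimensional analytic Riemannian manifold, subanalytic in the usual local sense. A shortest path in $A_0$, parametrized by arc length, is analytic outside a countable closed set whose $(n+2)^2$-th derived set is empty.*

*Proof.* The assertion is local in time. In a chart, intersect $A_0$ with a closed ball. The path is Lipschitz and minimizes the energy $\int|\dot x|^2dt$ of the metric. The proof of Theorem 3.1 uses $\Lambda$ only near $\Gamma$, so it applies. ∎

Exactness of penalties requires regularity conditions on the constraint; see [7]. An algebraic rate of convergence, in the present setting, requires none.

**PROPOSITION 6.3.** *Under* (V1) *and* (V2) *there are $C,\beta>0$ such that*

$$0\le\inf(P)-\inf(P_k)\le Ck^{-\beta},\qquad k\ge1.$$

*Proof.* The first inequality is clear, and it suffices to prove the second for large $k$.

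An arc whose penalized cost is at most $\inf(P)+1$ has $\int|\dot x|^2\le C$ and $\int g^+\le C/k$. Then $g^+(x(t))$ is uniformly Hölder continuous with exponent $\frac12$, so $\max g^+\le Ck^{-1/3}$. By Łojasiewicz's inequality [4], the arc stays within $\eta=Ck^{-\beta_0}$ of $A_0$, for some $\beta_0>0$.

Let $z$ minimize the unpenalized cost among arcs in $\mathcal X$, with the given endpoints, which stay within $\eta$ of $A_0$. It exists by Tonelli's theorem, and its cost is at most $\inf(P_k)$. By the proof of Corollary 6.1, it is Lipschitz uniformly in $k$. We shall move $z$ into $A_0$ by taking shortcuts along strata, an idea also used in [12].

Put $A^n=A_0$ and $A^{j-1}=A^j\setminus\operatorname{reg}_jA^j$. There are $\theta\in(0,1]$ and $q\ge2$ such that the following hold for all small $\varepsilon$.

(1) Two points of $A_0$ at distance at most $\varepsilon$ are joined in $A_0$ by a path of length at most $\varepsilon^\theta$.

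(2) Let $P,P'\in A^j$, with $\operatorname{dist}(P,A^{j-1})\ge\varepsilon/2$ and $|P'-P|\le\varepsilon^q$. Then they are joined by a smooth curve $\omega:[0,1]\to A^j$ with $|\dot\omega-(P'-P)|\le\varepsilon|P'-P|$.

Statement (1) is the Whitney regularity of compact subanalytic sets [4, Section 6]. For (2), take the nearest-point projection of the segment onto $A^j$. For fixed $\varepsilon$, compactness shows that this works whenever $|P'-P|$ is below some positive threshold. The supremum of such thresholds in $(0,1]$ is a subanalytic function of $\varepsilon$, so it exceeds a power of $\varepsilon$.

Put $\kappa=(q+2)/\theta$, and define scales by

$$\delta_{-1}=\delta,\qquad\delta_j=\delta_{j-1}^{\kappa},\qquad T_j=\delta_{j-1}^{q+1}\qquad(0\le j\le n),$$

with $\delta$ chosen so that $\delta_n=\eta$.

Starting from $t=0$, divide $[0,1]$ into steps as follows. At time $t<1$, let the *level* $j$ be the least index with $\operatorname{dist}(z(t),A^j)\le\delta_j$. End the step at the last time $t'\le\min\{t+T_j,1\}$ at which $\operatorname{dist}(z(t'),A^j)\le2\delta_j$. Two steps of level $j$ then begin at least $T_j$ apart. So there are at most $2/T_j$ of them, and the process reaches $1$.

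For a step of level $j$ and length $\ell=t'-t$, let $P,P'$ be nearest points of $A^j$ to $z(t),z(t')$. Statement (2) applies with $\varepsilon=\delta_{j-1}$. Traverse $\omega$ in time $\ell+\delta_j$. The speed is bounded, and the cost is at most

$$\ell\,l\Big(z(t),\frac{z(t')-z(t)}{\ell}\Big)+C(\delta_j+\ell\delta)\le\int_t^{t'}l(z,\dot z)\,ds+C(\delta_j+\ell\delta),$$

by Jensen's inequality.

At each division time choose a nearest point of $A_0$ to $z$. Join $P$ and $P'$ to these points at unit speed, using (1). This takes time at most $C\delta_j^\theta$.

The pieces form an arc in $A_0$ with bounded speed and the correct endpoints. Its excess cost and its excess duration are both at most

$$C\delta+C\sum_j\delta_j^\theta/T_j\le C\delta.$$

A linear rescaling of time to $[0,1]$ adds at most $C\delta$ to the cost. Since $\delta$ is a fixed positive power of $\eta$, the proposition follows. ∎
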